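\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{asum}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{rema}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\Xc}{\mathcal{X}_c}
\newcommand{\ddt}{\tfrac{d}{dt}}

\title{Periodic Event-Triggered Stabilization of Analytic Systems under Packet Loss: A Quadratic Dissipation Condition Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a nonlinear plant can be stabilized asymptotically, and not only practically, through a zero-order hold with a fixed sampling period and packet loss. Standard designs for periodic event-triggered control (PETC) need an angle condition or a finite gain with respect to the sampling error. We show that neither is needed if the plant is real analytic and exactly known, the state is measured, and transmissions are acknowledged. It suffices that, on a compact sublevel set, a locally Lipschitz strict Lyapunov function decreases at least in proportion to the squared rate of change of a locally Lipschitz feedback. Under bounded bursts of losses, the continuous-time bound on the state is then retained up to factors arbitrarily close to one in amplitude and time scale. For control-affine plants, the squared input can replace the squared rate. No continuous feedback needs to exist in this case, and the bound gains an additional vanishing term. The design rests on a finite-dimensional compensator that reduces sampling and packet loss to a second-order perturbation. Counterexamples show that the exponent two is sharp in both conditions and that, for the second, analyticity cannot be weakened to smoothness.
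\end{abstract}

\section{Introduction}
In a networked control system, the actuator receives new values only at isolated times, and some of them get lost. Event-triggered control \cite{tabuada,girard} sends a value only when a rule asks for it. Periodic event-triggered control (PETC) \cite{heemels} checks this rule on a time grid and can therefore run on digital hardware. Before asking how many transmissions can be saved, one has to know whether any positive sampling period is admissible.

For nonlinear plants, the general answers concern practical stability. Fast sampling brings the state into a prescribed neighborhood of the origin, but the period may have to shrink with the neighborhood \cite{clss,nesicteel}. Asymptotic stability at one fixed period is known under additional hypotheses. These include local exponential stability (see \cite{vallarella} and its references), a finite $\mathcal{L}_2$ gain with respect to the sampling error \cite{ntc,wang}, and related Lyapunov and growth conditions \cite{karafyllis,mazenc}. Proskurnikov and Mazo \cite{pm} retain a fraction $\sigma$ of a given, possibly non-exponential, convergence rate. Hertneck, Linsenmayer and Allg\"ower \cite{hla} use non-monotonic Lyapunov functions to enlarge the corresponding maximum admissible sampling period ($\sigma$-MASP) and to tolerate packet loss. Both works assume that the closed-loop vector field $F$ and the Lyapunov function $V$ satisfy
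\begin{equation}\label{eq:old}
|\nabla V|\,|F|+|F|^2\le M\,|\nabla V\cdot F| .
\end{equation}
The first term keeps $F$ at a positive angle to the level sets of $V$, which excludes slowly decaying oscillations.

All these hypotheses make the loop robust to the first-order effect of the sampling error. The alternative is to cancel that effect by changing the transmitted values. Digital redesign \cite{nesicgruene,monaco} does so to a high order in the sampling period, and it gives asymptotic stability for special classes such as passive systems \cite{pbc}. In general, however, an error that is small in the sampling period still dominates a slow decay close to the origin. Moreover, the linearization along trajectories typically loses controllability there.

In this paper, we show that for real analytic plants the first-order effect can be cancelled uniformly on compact sets, also where controllability degenerates and also under packet loss. The remaining error is quadratic. As a consequence, \eqref{eq:old} can be replaced by
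\begin{equation}\label{eq:new}
|\dot u|^2\le M|\dot V|\qquad\text{or}\qquad |u|^2\le M|\dot V|
\end{equation}
along the unperturbed continuous-time loop, with $V$ only locally Lipschitz. The first condition is for locally Lipschitz feedback laws. The second is for control-affine plants and needs no feedback law. Either one gives a positive sampling period and a PETC mechanism with a guaranteed convergence rate, provided that the model is exact, the state is measured and transmissions are acknowledged. For periodic transmissions, we also obtain convergence with high probability under unbounded random bursts and, in the control-affine case, near-optimality relative to a Lipschitz value function. If the exponent in \eqref{eq:new} is raised above two, there are polynomial plants that no zero-order hold controller with a dwell time stabilizes.

Several ingredients are borrowed. Feeding back an accumulated error is the principle of sigma-delta modulators \cite{daubechies} and dynamic quantizers \cite{azuma}, and our change of variables resembles Artstein's reduction \cite{artstein}. Noetherian arguments and high-gain scaling are standard in observer theory \cite{gauthier}. The clock-dependent storage function follows \cite{ntc}, and the trigger uses a performance barrier as in \cite{ong}. The first counterexample uses a quadratic drift of the kind studied in \cite{beauchard}. To our knowledge, the uniform cancellation and the sufficiency and sharpness of \eqref{eq:new} are new.

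Section~\ref{sec:setup} states the problem, and Section~\ref{sec:basic} provides two algebraic tools. The compensator, the PETC mechanism and the sharpness result follow in Section~\ref{sec:main}. Section~\ref{sec:ex} gives an example and Section~\ref{sec:concl} closes with open questions. Longer proofs are in the Appendix.

\subsubsection*{Notation}
The Euclidean norm and its induced norm are written $|\cdot|$. The classes $\mathcal{K}$, $\mathcal{K}_\infty$ and $\mathcal{KL}$ are defined as in \cite{khalil}. The partial Jacobians of $f(x,u)$ are $f_x$ and $f_u$. For a matrix function $Z(x,v)$, $\partial_xZ[a]$ is the derivative with respect to $x$ in the direction $a$, and likewise for $\partial_vZ[a]$. Inequalities between time derivatives hold almost everywhere.

\section{Problem Setup}\label{sec:setup}
This section describes the plant, the network and the guarantee that we seek.

\subsection{Basic Setup}
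The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad x(0)=x_0,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^b$.

\begin{asum}\label{as:basic}
The function $f$ is real analytic and $f(0,0)=0$. The function $V:\R^n\to\R$ is locally Lipschitz and satisfies $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ with $\alpha_1,\alpha_2\in\mathcal{K}_\infty$. The function $\gamma\in\mathcal{K}$ is locally Lipschitz.
\end{asum}

We fix $c>0$ and put $\Xc:=\{x\,|\,V(x)\le c\}$. Only one of the next two assumptions will be needed.

\begin{asum}[Case I]\label{as:rate}
There are $M>0$ and a locally Lipschitz $\kappa:\R^n\to\R^b$ with $\kappa(0)=0$ such that
\begin{equation}\label{eq:rate}
\dot V(x)\le-\gamma(V(x)),\qquad |\dot\kappa|(x)^2\le M|\dot V(x)|
\end{equation}
on $\Xc$. Here $F(x):=f(x,\kappa(x))$ and
\begin{align*}
\dot V(x)&:=\limsup_{s\downarrow0}\big(V(x+sF(x))-V(x)\big)/s,\\
|\dot\kappa|(x)&:=\limsup_{s\downarrow0}|\kappa(x+sF(x))-\kappa(x)|/s .
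\end{align*}
\end{asum}

\begin{asum}[Case II]\label{as:energy}
The plant is control-affine, i.e., $f(x,u)=f_0(x)+G(x)u$. There is $M>0$ such that every $x\in\Xc$ has an integrable input $\tu:[0,1]\to\R^b$ whose solution $y$ with $y(0)=x$ satisfies on $[0,1]$
\begin{equation}\label{eq:energy}
\ddt V(y)\le-\gamma(V(y)),\qquad |\tu|^2\le M\big|\ddt V(y)\big| .
\end{equation}
We fix one such pair $(y,\tu)$ and call it the plan from $x$.
\end{asum}

\begin{rema}
For locally Lipschitz $\kappa$, $|\dot\kappa|$ is at most a constant times $|F|$. The second inequality in \eqref{eq:rate} therefore follows from the term $|F|^2$ in \eqref{eq:old} alone. It also holds whenever $\dot V\le-a|x|^2$ for some $a>0$. Since $V$ may be norm-like, this includes loops that converge like $1/t$. Assumption~\ref{as:energy} is the natural condition in optimal control, see Corollary~\ref{co:opt}. Neither assumption involves a sampling error.
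\end{rema}

\subsection{Network Model and Triggering Strategy}
The state is measured at the sampling times $zh$, $z\in\mathbb{N}_0$. At each of them, the controller may send one input value. The actuator holds the last value received and performs no computation. The packet at $t=0$ arrives. The loss model is that of \cite{hla}.

\begin{asum}\label{as:loss}
At most $m\in\mathbb{N}_0$ packets are lost in a row, and the controller learns immediately whether a packet has arrived.
\end{asum}

In contrast to \cite{pm,hla}, the transmitted value need not be $\kappa(x)$. The controller may have a state and may integrate the model \eqref{eq:plant} over one sampling period.

\subsection{Convergence Criterion and Control Objective}
For $\sigma\in(0,1)$, let $S(t,x_0)$ solve
\begin{equation}\label{eq:S}
\dot S=-\sigma\gamma(S),\qquad S(0,x_0)=V(x_0).
\end{equation}
In continuous time, either assumption gives $|x(t)|\le\alpha_1^{-1}(S(t/\sigma,x_0))$. We want to retain this bound up to tunable deviations, with one sampling period for all $x_0$ with $V(x_0)<c$. The function $V(x(t))$ may be non-monotonic. Where \cite{hla} bounds it by $S$ after a shift in time, we bound it by $S$ after a small shift in the state.

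\section{Basic Results}\label{sec:basic}
We first show that the first-order effect of an input error has a finite-dimensional linear model. We then construct a storage function for this model.

Choose $R$ with $\Xc\subset\{|x|\le R\}$. Let $\ell$ be a Lipschitz constant on $\{|x|\le R+2\}$ for $V$ and, in Case~I, for $\kappa$. In Case~I, let $\bar u$ bound $|\kappa|$ on this ball. In Case~II, the plans stay in $\Xc$ and satisfy $|\tu|^2\le M\ell|f_0(y)+G(y)\tu|$. They therefore have a common essential bound $\bar u$. Put
\[
\mathcal{D}:=\{(x,v)\,|\,|x|\le R+2,\ |v|\le\bar u+1\}.
\]

\subsection{A Finite Model for the Effect of Input Errors}
Define $n\times b$ matrix functions of $(x,v)$ by
\begin{equation}\label{eq:Z}
Z_0:=f_u,\qquad Z_{j+1}:=f_xZ_j-\partial_xZ_j[f],
\end{equation}
where $f$ and its Jacobians are evaluated at $(x,v)$. Up to sign, their columns are the iterated Lie brackets of $f(\cdot,v)$ with the input directions.

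\begin{prop}\label{pr:noether}
There are $N\in\mathbb{N}$ and smooth $b\times b$ matrix functions $a_0,\dots,a_{N-1}$ such that $Z_N=\sum_{j<N}Z_ja_j$ on $\mathcal{D}$.
\end{prop}
\begin{proof}
The ring of real analytic germs at a point is Noetherian \cite{narasimhan}. Hence the module generated by the columns of all $Z_j$ is generated by finitely many of them. Every point of $\mathcal{D}$ thus has a neighborhood on which $Z_k=\sum_{j<k}Z_ja_j$ for some $k\ge1$ and analytic $a_j$. By \eqref{eq:Z},
\[
Z_{k+1}=\sum_{j<k}\big(Z_{j+1}a_j-Z_j\,\partial_xa_j[f]\big)
\]
on the same neighborhood. By induction, a relation of this form holds there for every larger index. Take a finite subcover, let $N$ be the largest of its indices, and combine the relations for $Z_N$ by a smooth partition of unity.
\end{proof}

For $\xi=(\xi_0,\dots,\xi_{N-1})\in\R^{Nb}$, write $Z\xi:=\sum_{j<N}Z_j\xi_j$. Define $B:=[I\ 0\ \cdots\ 0]^\top$ and the matrix $A(x,v)$ by
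\[
(A\xi)_0=a_0\xi_{N-1},\qquad (A\xi)_j=\xi_{j-1}+a_j\xi_{N-1}\quad(j\ge1).
\]
Proposition~\ref{pr:noether} gives $ZA\xi=\sum_{j<N}Z_{j+1}\xi_j$, and therefore
\begin{equation}\label{eq:lift}
ZB=f_u,\qquad ZA=f_xZ-\partial_xZ[f]\qquad\text{on }\mathcal{D}.
\end{equation}
The matrix $Z$ may lose rank or vanish. The pair $(A,B)$ is nevertheless a chain of integrators with bounded coefficients on all of $\mathcal{D}$. This is what makes our estimates uniform.

\subsection{A State Independent Storage Function}
\begin{prop}\label{pr:P}
For every $\lambda>0$, there are a constant matrix $P=P^\top\succ0$ with $B^\top PB=I$ and a number $C_0>0$ such that, on $\mathcal{D}$ and for all $\xi$,
\begin{equation}\label{eq:P}
2\xi^\top PA\xi\le-(\lambda+1)\xi^\top P\xi+C_0|B^\top P\xi|^2 .
\end{equation}
\end{prop}
\begin{proof}
Let $A_0$ be the matrix $A$ with all $a_j$ set to zero. The pair $(A_0,B)$ is controllable, so $A_0^\top P_1+P_1A_0=P_1BB^\top P_1-I$ has a solution $P_1\succ0$ of the form $P_0\otimes I_b$. For $k\ge1$, put $D:=\operatorname{diag}(I,kI,\dots,k^{N-1}I)$. Then $DB=B$ and $DAD^{-1}=kA_0+A_1$, where $A_1$ is bounded on $\mathcal{D}$ independently of $k$. For $P:=DP_1D$, we get
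\[
2\xi^\top PA\xi\le k|B^\top P\xi|^2-(k-2|P_1||A_1|)\,|D\xi|^2 .
\]
This implies \eqref{eq:P} for large $k$. Finally, $B^\top PB$ is a positive multiple of $I$, so it can be normalized by scaling $P$ and $C_0$.
\end{proof}

Let $L_\gamma>0$ be a Lipschitz constant of $\gamma$ on $[0,c]$. In Case~I, choose $L_F$ with $|F(x)|\le L_F|x|$ on $\Xc$. In Case~II, put $L_F:=0$. From now on, $P$ and $C_0$ are fixed for $\lambda:=2+L_\gamma+4L_F$.

\section{Main Results}\label{sec:main}
We now construct the compensator and an admissible sampling period. The trigger mechanism and the sharpness result follow.

\subsection{A Compensator and an Admissible Sampling Period}
The controller has the state $\xi$ and a gain $\theta>0$. It is given by
\begin{align}
\dot\xi&=A(x,v)\xi+B(u-\tu),\qquad \xi(0)=0,\label{eq:xi}\\
\tx&=x-Z(x,v)\xi,\label{eq:tx}\\
u_c&=v-\theta B^\top P\xi .\label{eq:uc}
\end{align}
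Here $u$ is the input held by the actuator and $u_c$ is the value offered for transmission. We call $\tx$ the virtual state. The virtual input $\tu$ and the reference $v$ are chosen as follows.
\begin{itemize}
\item In Case~I, $v=\tu=\kappa(\tx)$.
\item In Case~II, $v=0$. On each interval $[zh,(z+1)h)$, the pair $(y,\tu)$ is the plan from $\tx(zh)$, shifted in time.
\end{itemize}

Fix $\bar\xi\in(0,1]$ so small that $|Z\xi|\le1/2$ on $\mathcal{D}$ for $|\xi|\le\bar\xi$. In Case~I, \eqref{eq:tx} is implicit. After reducing $\bar\xi$, its right-hand side is a contraction of $\{|\tx|\le R+2\}$ with constant $1/2$ whenever
\begin{equation}\label{eq:dom}
|x|\le R+1,\qquad |\xi|\le\bar\xi .
\end{equation}
Thus $\tx$ is a Lipschitz function of $(x,\xi)$ on \eqref{eq:dom}, and solutions are unique there. The controller needs only samples of $x$, because it obtains $\xi((z+1)h)$ by integrating \eqref{eq:plant} and \eqref{eq:xi} from their values at $zh$.

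The next lemma says that the virtual state follows the plant driven by the virtual input, up to a quadratic error.

\begin{lemma}\label{le:rem}
Let Assumption~\ref{as:basic} and either Assumption~\ref{as:rate} or Assumption~\ref{as:energy} hold. Put $r:=\dot{\tx}-f(\tx,\tu)$. There is a constant $C$, independent of $\theta$ and $h$, such that the following holds on \eqref{eq:dom}. In Case~I, if $|u-v|\le1$, then
\begin{equation}\label{eq:r1}
|r|\le C\big(|\xi|^2+|u-v|^2+|\xi||\dot v|\big).
\end{equation}
In Case~II, for every $u$,
\begin{equation}\label{eq:r2}
|r|\le C|\xi|\big(|\xi|+|u|+|\tu|\big).
\end{equation}
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:tx} and using \eqref{eq:lift} and \eqref{eq:xi} yields $r=r_1-r_2$ with
\begin{align*}
r_1={}&f(x,u)-f(\tx,\tu)\\
&-f_x(x,v)(x-\tx)-f_u(x,v)(u-\tu),\\
r_2={}&\big(\partial_xZ[f(x,u)-f(x,v)]+\partial_vZ[\dot v]\big)\xi .
\end{align*}
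In Case~I, $\tu=v$. Taylor's formula at $(x,v)$ gives $|r_1|\le C(|\xi|^2+|u-v|^2)$, and $|r_2|\le C|\xi|(|u-v|+|\dot v|)$. In Case~II, $r_1$ is the sum of a Taylor remainder of $f_0$ and of $(G(x)-G(\tx))\tu$, while $r_2=\partial_xZ[G(x)u]\xi$.
\end{proof}

To weigh this error against the decrease of $V$, put
\[
e:=u-u_c,\qquad U:=\theta\xi^\top P\xi,\qquad \Pi:=U+\varphi|e|^2,
\]
where $\varphi(t)\in[1,2]$ is a clock used only in the analysis. With a weight $w>0$, define
\[
E:=\begin{cases}V(\tx)+w\Pi&\text{in Case I},\\ V(y)+\psi\ell|\tx-y|+w\Pi&\text{in Case II},\end{cases}
\]
where $\psi(t):=2-(t-zh)/h$ on $[zh,(z+1)h)$. In both cases $E\ge V(\tx)+w\Pi$, with equality at the sampling times.

\begin{lemma}\label{le:dec}
Let Assumption~\ref{as:basic} and either Assumption~\ref{as:rate} or Assumption~\ref{as:energy} hold. For all $\sigma\in(0,1)$ and $\varepsilon>0$, there are $\theta,w,\mu,H>0$ with the following property. Let $h\le H$, let $t_0$ be a sampling time at which \eqref{eq:dom} and $E<c$ hold, and let $\varphi:[t_0,t_1]\to[1,2]$ be affine with slope at most $-1/H$. Then, whichever packets arrive, the solution exists on $[t_0,t_1]$ and satisfies \eqref{eq:dom}. On this interval, $E$ has no upward jumps and
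\begin{equation}\label{eq:dec}
\dot E\le-\sigma\gamma(E),\qquad |x-\tx|\le\varepsilon\sqrt E .
\end{equation}
In Case~I, if $\Pi\le\mu|\tx|^2$ holds at $t_0$, then it holds on $[t_0,t_1]$, and $|x-\tx|\le\varepsilon|\tx|$ there.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:dec}.
\end{proof}

The number $H$ plays the role of the $\sigma$-MASP bound in \cite{hla}. It does not depend on $m$.

\subsection{A Robust Dynamic PETC Mechanism}
A transmission can be skipped if the clock can be reset to $\varphi=2$ without crossing the barrier $S$. This leads to the test
\begin{subequations}\label{eq:test}
\begin{align}
V(\tx)+w(U+2|e|^2)&\le S(zh,x_0),\\
U+2|e|^2&\le\mu|\tx|^2\qquad\text{(Case I only)},
\end{align}
\end{subequations}
and to Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{PETC mechanism at the sampling time $zh$.}\label{alg}
\begin{algorithmic}[1]
\If{$z=0$}
\State $\xi\leftarrow0$, send $u_c$, $u\leftarrow u_c$
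\Else
\State update $\xi$ by integrating \eqref{eq:plant}, \eqref{eq:xi} over the last period
\State measure $x$ and compute $\tx$, $u_c$, $U$ and $e$
\If{\eqref{eq:test} is violated}
\State send $u_c$; if it is acknowledged, $u\leftarrow u_c$
\Else
\State sending $u_c$ is optional
\EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:main}
Let Assumptions~\ref{as:basic} and~\ref{as:loss} and either Assumption~\ref{as:rate} or Assumption~\ref{as:energy} hold. For $\sigma\in(0,1)$ and $\varepsilon>0$, choose $\theta,w,\mu,H$ by Lemma~\ref{le:dec}, and let $(m+1)h\le H$. Then, for every $x_0$ with $V(x_0)<c$ and every admissible loss sequence, the solution under Algorithm~\ref{alg} exists for all $t\ge0$ and satisfies $V(\tx(t))\le S(t,x_0)$. Moreover,
\begin{align}
|x(t)|&\le(1+\varepsilon)\,\alpha_1^{-1}(S(t,x_0))&&\text{in Case I},\label{eq:b1}\\
|x(t)|&\le\alpha_1^{-1}(S(t,x_0))+\varepsilon\sqrt{S(t,x_0)}&&\text{in Case II}.\label{eq:b2}
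\end{align}
The signals $x$, $\xi$ and $u$ obey a $\mathcal{KL}$ bound in $(|x_0|,t)$ that does not depend on the losses.
\end{theo}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

If $V(x)\le a|x|^2$ near the origin, then $\alpha_1^{-1}(s)$ is at least a constant times $\sqrt s$ on $[0,c]$. In that case, \eqref{eq:b2} takes the form \eqref{eq:b1} after a change of $\varepsilon$.

The next two results concern \emph{periodic transmission}, in which $u_c$ is sent at every sampling time. Both are proved in Appendix~\ref{ap:cor}.

\begin{coro}\label{co:opt}
Let Assumptions~\ref{as:basic}, \ref{as:energy} and~\ref{as:loss} hold. Suppose that the plans satisfy $\ddt V(y)\le-|q(y)|^2-|\tu|^2$ for a locally Lipschitz function $q$. For every $\varepsilon>0$, there are $\theta,H>0$ such that periodic transmission with $(m+1)h\le H$ gives $x(t)\to0$ and
\[
\int_0^\infty\big(|q(x)|^2+|u|^2\big)\,dt\le(1+\varepsilon)V(x_0)
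\]
whenever $V(x_0)<c$, for every admissible loss sequence.
\end{coro}

Suppose, in particular, that $q$ vanishes only at the origin and that $V$ is the continuous-time optimal value of this cost for a control-affine plant. If Assumption~\ref{as:basic} holds and optimal inputs exist, these inputs are plans, with $M=1$ and any $\gamma$ such that $\gamma(V)\le|q|^2$ on $\Xc$. The loss of optimality is then small relative to $V(x_0)$, however close $x_0$ is to the origin. No condition on the linearization is needed.

The bound on the bursts can also be dropped.

\begin{coro}\label{co:rand}
Let the hypotheses of Lemma~\ref{le:dec} hold and use its parameters with periodic, acknowledged transmission. Suppose that each packet after the first is lost with conditional probability at most $p\in[1/2,1)$, given the past. If $h\le(1-p)H/p$ and $V(x_0)<c$, then $x(t)\to0$ with probability at least $1-V(x_0)/c$.
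\end{coro}

\subsection{Sharpness of the Assumptions}
The quadratic error in Lemma~\ref{le:rem} reflects a limit for every controller with a zero-order hold. We say that an input \emph{has a dwell time} if it is piecewise constant and the distances between its switching times have a positive lower bound. Its values and switching times are otherwise arbitrary.

\begin{theo}\label{th:sharp}
In each of the following classes, there is a single-input control-affine plant such that, for an open dense set of initial states, no input with a dwell time achieves $x(t)\to0$.
\begin{enumerate}
\item[(a)] For any given $p>2$, polynomial plants that satisfy Assumption~\ref{as:basic} and both Assumptions~\ref{as:rate} and~\ref{as:energy}, with the exponent $2$ in \eqref{eq:rate} and \eqref{eq:energy} replaced by $p$.
\item[(b)] Plants of class $C^\infty$ that satisfy Assumptions~\ref{as:basic} and~\ref{as:energy} except for analyticity.
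\end{enumerate}
\end{theo}
\begin{proof}
See Appendix~\ref{ap:sharp}.
\end{proof}

\section{Example}\label{sec:ex}
Consider an oscillator that is actuated through its stiffness,
\[
\dot x_1=x_2,\qquad \dot x_2=-x_1+ux_1,
\]
with the feedback $\kappa(x)=-x_1^2-\rho x_1x_2$, where $\rho:=|x|$. The linearization is an uncontrollable center. Put
\[
\mathcal{H}:=\tfrac12\rho^2+\tfrac14x_1^4,\qquad Q:=x_1x_2(x_1^2-x_2^2).
\]
In the continuous-time loop, $\dot{\mathcal{H}}=-\rho x_1^2x_2^2$ and $\ddt(\rho Q)=-\rho^5+8\rho x_1^2x_2^2+O(\rho^7)$. Near the origin, $V:=(2\mathcal{H}+\rho Q/4)^{1/2}$ is Lipschitz, and
\[
V=\rho+O(\rho^3),\quad \dot V=-\tfrac18\rho^4+O(\rho^6),\quad |\dot\kappa|=O(\rho^2).
\]
After extending $V$ to a proper positive definite function, Assumptions~\ref{as:basic} and~\ref{as:rate} hold for small $c$ with $\gamma(s)=s^4/9$.

Transmitting $\kappa(x)$ itself fails for every trigger whose intervals $T_k$ between updates stay in a compact subset of $(0,\pi/2)$. To see this, let $\Delta_k$ be the increment of $x_1^2/2$ over the $k$th interval, and let $(\rho_k,\vartheta_k)$ be the polar coordinates at its start. Over this interval, $\mathcal{H}$ changes by exactly
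\[
\Delta_k^2-\rho_k^3\cos\vartheta_k\sin\vartheta_k\,\Delta_k\ \ge\ \tfrac12\Delta_k^2-\tfrac18\rho_k^6 .
\]
Moreover, $\Delta_k=\frac12\rho_k^2\sin(2\vartheta_k-T_k)\sin T_k+O(\rho_k^4)$. For consecutive intervals, the angles $2\vartheta_k-T_k$ differ by $T_k+T_{k+1}+O(\rho_k^2)$, so their sines cannot both be small. Near the origin, $\mathcal{H}$ therefore grows by at least a constant times $\rho_k^4$ over any two intervals, and the origin is unstable. Hence no result that guarantees stability under fast emulation, including those of \cite{ntc,mazenc,pm,hla}, applies to this loop.

For the proposed mechanism, \eqref{eq:Z} gives
\[
Z_0=\begin{pmatrix}0\\x_1\end{pmatrix},\quad Z_1=\begin{pmatrix}x_1\\-x_2\end{pmatrix},\quad Z_2=\begin{pmatrix}-2x_2\\2(v-1)x_1\end{pmatrix},
\]
and $Z_3=4(v-1)Z_1$. Although $Z$ vanishes at the origin, the compensator is the controllable system
\[
\dot\xi_0=u-v,\qquad \dot\xi_1=\xi_0+4(v-1)\xi_2,\qquad \dot\xi_2=\xi_1 .
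\]
By Theorem~\ref{th:main}, it tolerates any given $m$ at a sufficiently small fixed sampling period, with $S(t,x_0)=(V(x_0)^{-3}+\sigma t/3)^{-1/3}$. The continuous-time bound of order $t^{-1/3}$ is retained.

\section{Conclusion}\label{sec:concl}
For analytic plants, a finite-dimensional compensator turns sampling and packet loss into a second-order perturbation. A Lipschitz Lyapunov function whose decrease dominates the squared input rate, or the squared input in the control-affine case, is then enough for PETC with a fixed sampling period. No larger exponent has this property.

Some questions remain open. The conditions are sufficient, and we do not claim that they are necessary for an individual plant. The constants $N$ and $H$ have not been optimized. The cancellation uses the exact model, so its robustness to model errors needs a separate analysis. We also do not know whether analyticity can be dropped in Case~I.

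\appendices
\section{Proof of Lemma~\ref{le:dec}}\label{ap:dec}
We derive the estimates for as long as \eqref{eq:dom} and $E<c$ hold, and show at the end that these conditions persist.

\emph{Step 1: The storage function.} Let $\beta\in(0,1/2]$, $\theta\ge4C_0/\beta$ and $\delta>0$. We claim that, for all sufficiently small $H$,
\begin{equation}\label{eq:Pi}
\dot\Pi\le-\lambda\Pi-(1-\beta)|u-v|^2+(1+\beta)|\tu-v|^2+\delta|\dot v|^2 .
\end{equation}
Put $a:=u-v$ and $d:=\tu-v$. By \eqref{eq:uc}, $\theta B^\top P\xi=e-a$. Using \eqref{eq:P} and $-2a^\top(a-d)\le|d|^2-|a|^2$, we get
\begin{align*}
\dot U\le{}&-(\lambda+1)U+\tfrac{C_0}{\theta}|e-a|^2+2(e-a)^\top(a-d)\\
\le{}&-(\lambda+1)U-(1-\tfrac\beta2)|a|^2+|d|^2\\
&+|e|^2+2|e|(|a|+|d|).
\end{align*}
Between updates, $u$ is constant. Hence $|\dot e|\le|\dot v|+C_\theta(\sqrt U+|a|+|d|)$ for some $C_\theta$, and
\[
\ddt(\varphi|e|^2)\le-|e|^2/H+4|e||\dot e| .
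\]
By Young's inequality, $2|e|(|a|+|d|)+4|e||\dot e|$ is at most
\[
U+\tfrac\beta2|a|^2+\beta|d|^2+\delta|\dot v|^2+C'|e|^2,
\]
where $C'$ does not depend on $H$. Thus \eqref{eq:Pi} holds if $1/H\ge C'+1+2\lambda$.

\emph{Step 2: Case I.} Fix $\beta=1/2$ and $\theta=8C_0$. In this step, $C$ denotes constants that do not depend on $w,\mu,\delta,H$. We have $|\xi|^2+|u-v|^2\le C\Pi$. Choose $\Pi_0\in(0,1]$ such that $\Pi\le\Pi_0$ implies $|\xi|\le\bar\xi/2$ and $|u-v|\le1$. We will take $w\ge c/\Pi_0$, so that $E<c$ implies $\Pi\le\Pi_0$. Then \eqref{eq:r1} gives
\begin{equation}\label{eq:r3}
|r|\le C_1\big(\Pi+\sqrt\Pi\,|\dot v|\big)
\end{equation}
for a constant $C_1$. Reduce $\Pi_0$ so that $C_1\ell\sqrt{\Pi_0}\le1/2$.

Put $W:=-\dot V(\tx)\ge\gamma(V(\tx))$. Since $\dot{\tx}=F(\tx)+r$, and since $V$ and $\kappa$ are $\ell$-Lipschitz,
\[
\ddt V(\tx)\le-W+\ell|r|,\qquad |\dot v|\le\sqrt{MW}+\ell|r| .
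\]
Inserting the second inequality in \eqref{eq:r3} gives $|r|\le C(\Pi+\sqrt{\Pi W})$, and then $|\dot v|^2\le C(W+\Pi)$. In particular, $\ell|r|\le\frac{1-\sigma}2W+C_2\Pi$ for a constant $C_2$. By \eqref{eq:Pi} with $\tu=v$,
\[
\dot E\le-\tfrac{1+\sigma}2W+C_2\Pi-\lambda w\Pi+Cw\delta(W+\Pi).
\]
Choose $w\ge\max\{2C_2,c/\Pi_0\}$ so large that $|x-\tx|\le C\sqrt\Pi\le\varepsilon\sqrt{w\Pi}$. For all small $\delta$, we obtain
\[
\dot E\le-\sigma W-(\lambda-1)w\Pi\le-\sigma\gamma(E),
\]
because $\gamma(E)\le\gamma(V(\tx))+L_\gamma w\Pi$. This proves \eqref{eq:dec}.

For the last assertion, insert $|\dot v|\le\ell|\dot{\tx}|$ in \eqref{eq:r3}. This gives $|\dot{\tx}|\le2L_F|\tx|+2C_1\Pi$. As $|\tx|\le R$, \eqref{eq:Pi} yields
\begin{align*}
\ddt(\Pi-\mu|\tx|^2)\le{}&-\lambda\Pi+C_3\delta(|\tx|^2+\Pi)\\
&+4\mu L_F|\tx|^2+C_3\mu\Pi
\end{align*}
for a constant $C_3$. Choose $\mu\le1/(2C_3)$ so small that $\Pi\le\mu|\tx|^2$ implies $|x-\tx|\le\varepsilon|\tx|$. Then reduce $\delta$ so that $C_3\delta\le\min\{\mu,1/2\}$. Since $\lambda-1\ge4L_F+1$, the right-hand side is at most $-(4L_F+1)(\Pi-\mu|\tx|^2)$. Hence $\Pi\le\mu|\tx|^2$ persists. Finally, choose $H$ by Step~1.

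\emph{Step 3: Case II.} Let $\beta\in(0,1/2]$ be arbitrary and $w:=(1-\sigma)/(4M)$. Now $C$ denotes constants that do not depend on $\theta$ and $H$. We have $|\xi|^2\le C\Pi/\theta$. For all large $\theta$, it follows that $E<c$ implies $|\xi|\le\bar\xi/2$ and $|x-\tx|\le\varepsilon\sqrt{w\Pi}$. Also, by \eqref{eq:r2} and for all large $\theta$,
\begin{align*}
2\ell|r|&\le C\theta^{-1/2}(\Pi+|u|^2+|\tu|^2)\\
&\le\tfrac w2(\Pi+|u|^2+|\tu|^2).
\end{align*}
Fix such a $\theta\ge4C_0/\beta$. Let $L>0$ be a Lipschitz constant of $f$ on $\mathcal{D}$, and choose $H\le\min\{1,1/(4L),1/(4L_\gamma)\}$ as in Step~1. Since $\ddt|\tx-y|\le L|\tx-y|+|r|$,
\[
\ddt\big(\psi\ell|\tx-y|\big)\le-\tfrac{\ell}{2h}|\tx-y|+2\ell|r| .
\]
Put $W:=-\ddt V(y)$. Then $\frac52w|\tu|^2\le(1-\sigma)W$ by \eqref{eq:energy}. Adding $w$ times \eqref{eq:Pi} with $v=0$ gives
\begin{equation}\label{eq:E2}
\dot E\le-\sigma W-(\lambda-1)w\Pi-\tfrac{\ell}{2h}|\tx-y| .
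\end{equation}
This implies \eqref{eq:dec}, because $W\ge\gamma(V(y))$ and
\[
\gamma(E)\le\gamma(V(y))+L_\gamma\big(w\Pi+2\ell|\tx-y|\big).
\]

\emph{Step 4: Jumps and continuation.} The signals $x,\xi,\tx,v$ are continuous. An update sets $e$ to zero, so it increases neither $\Pi$ nor $E$. In Case~II, a new plan replaces $V(y)+\ell|\tx-y|$ by $V(\tx)$, which is not larger. Thus $E\le E(t_0)<c$ for as long as the solution satisfies \eqref{eq:dom}. This gives $\tx\in\Xc$, $|\xi|\le\bar\xi/2$ and $|x|\le R+1/2$. The solution therefore stays in the interior of \eqref{eq:dom} and extends to $[t_0,t_1]$. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
Call a sampling time \emph{certified} if \eqref{eq:dom} and \eqref{eq:test} hold after any update at that time. The time $0$ is certified, since $\xi=0$, $e=0$ and $\tx=x_0$.

Let $t_0$ be certified and put $\varphi(t):=2-(t-t_0)/H$. Then $E(t_0)\le S(t_0,x_0)<c$. Lemma~\ref{le:dec} and the comparison principle give
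\begin{equation}\label{eq:inv}
V(\tx)+w\Pi\le E\le S(t,x_0)\qquad\text{on }[t_0,t_0+H].
\end{equation}
In Case~I, we also have $\Pi\le\mu|\tx|^2$ there.

This interval contains the next $m+1$ sampling times. If a packet arrives at one of them, then $e=0$ and $\Pi=U$, so that time is certified. If none of them were certified, \eqref{eq:test} would be violated at each, and $m+1$ packets would be sent and lost in a row. Assumption~\ref{as:loss} excludes this.

By induction, intervals on which \eqref{eq:inv} holds cover $[0,\infty)$. Hence $|\tx|\le\alpha_1^{-1}(S)$, and the bounds on $|x-\tx|$ in Lemma~\ref{le:dec} give \eqref{eq:b1} and \eqref{eq:b2}. Finally, $U+|e|^2\le S/w$ and $u=v-\theta B^\top P\xi+e$ with $|v|\le\ell|\tx|$. Since $S$ obeys a $\mathcal{KL}$ bound, so do $x$, $\xi$ and $u$. \hfill$\square$

\section{Proofs of Corollaries~\ref{co:opt} and~\ref{co:rand}}\label{ap:cor}
\emph{Corollary~\ref{co:opt}.} Convergence follows from Theorem~\ref{th:main}. For the cost, take $\sigma\ge1/2$, let $\varphi$ have slope $-1/H$, and reset it to $2$ only when a packet arrives. Then neither $\Pi$ nor $E$ jumps upward, $\Pi(0)=0$ and $E(0)=V(x_0)$. Integrating \eqref{eq:E2} and \eqref{eq:Pi} over $[0,\infty)$ gives
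\begin{align*}
\sigma\!\int\big(|q(y)|^2+|\tu|^2\big)+\frac{\ell}{2h}\int|\tx-y|&\le V(x_0),\\
\lambda\int\Pi+(1-\beta)\int|u|^2&\le(1+\beta)\int|\tu|^2 .
\end{align*}
Since $\tx$ and $y$ stay in $\Xc$, we have $|x-y|^2\le C(\Pi/\theta+|\tx-y|)$. Thus $\int|x-y|^2\le C\eta V(x_0)$ with $\eta:=1/\theta+h$. As $q$ is Lipschitz on $\{|x|\le R+1\}$, the Cauchy--Schwarz inequality bounds the cost by
\[
\Big(\frac{1+\beta}{\sigma(1-\beta)}+C(\sqrt\eta+\eta)\Big)V(x_0),
\]
where $C$ does not depend on $\sigma,\beta,\theta,h$. Step~3 of Appendix~\ref{ap:dec} allows us to choose $\sigma$ close to one, $\beta$ small, $\theta$ large and $H$ small, in this order. \hfill$\square$

\emph{Corollary~\ref{co:rand}.} Let $\varphi$ decrease linearly from $1/p$ to $1$ in each sampling period. Its slope is at most $-1/H$. Let $E_z$ be the value of $E$ after the transmission and the clock reset at $zh$. These two operations do not increase $\varphi|e|^2$ in conditional expectation. By Lemma~\ref{le:dec}, on the event $E_z<c$,
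\[
\mathbb{E}[E_{z+1}\,|\,\text{past}]\le E_z-\Delta(E_z),
\]
where $\Delta(s)$ is the decrease over the time $h$ of the solution of $\dot S=-\sigma\gamma(S)$ that starts at $s$. The function $\Delta$ is continuous and positive on $(0,c]$.

Stop the process at the first index $z^*$ with $E_{z^*}\ge c$. The stopped process is a nonnegative supermartingale, so $z^*<\infty$ has probability at most $V(x_0)/c$. Moreover, $\mathbb{E}\sum_{z<z^*}\Delta(E_z)\le V(x_0)$. Hence $E_z\to0$ almost surely on $\{z^*=\infty\}$, and \eqref{eq:dec} gives $x(t)\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{th:sharp}}\label{ap:sharp}
Both plants contain a state $\zeta\in\R^2$ with $\dot\zeta=J\zeta+\omega\zeta$, where $J$ is the rotation by $\pi/2$ and $\omega$ is a scalar function. If $\zeta(0)\ne0$, then $\rho:=|\zeta|$ stays positive, $\ddt\ln\rho=\omega$, and $\zeta_1=\rho\cos(t+\vartheta)$ for a constant $\vartheta$.

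Suppose that $\zeta(0)\ne0$ and that an input with dwell time $T$ gives $x(t)\to0$. Apart from an initial segment, the time axis splits into consecutive intervals $I$ of length between $T$ and $2T$ on which $u$ is constant. We derive a contradiction by considering late intervals.

\emph{(a)} Choose $k\in\mathbb{N}$ with $2+1/k\le p$. The state is $(\zeta,s,y)\in\R^4$. With $\eta:=y-\zeta_1^k$, the plant is
\[
\dot\zeta=J\zeta+(s^{2k}-\rho^{2k})\zeta,\quad \dot s=\eta^2-2s^{2k+1},\quad \dot y=u .
\]
The polynomial feedback $\kappa:=k\zeta_1^{k-1}\dot\zeta_1-2\eta$ gives $\dot\eta=-2\eta$. Take $V:=\rho+|s|+|\eta|$ and $c=1$. Young's inequality gives $s^{2k}\rho\le|s|^{2k+1}+\rho^{2k+1}/3$. Hence, on $\Xc$,
\[
\dot V\le-\tfrac23\rho^{2k+1}-|s|^{2k+1}-|\eta| ,
\]
and $\gamma(V)$ can be a multiple of $V^{2k+1}$. Moreover, $|\kappa|+|\dot\kappa|\le C(\rho^k+|\eta|)$ on $\Xc$. Since $kp\ge2k+1$, we get $|\kappa|^p+|\dot\kappa|^p\le M|\dot V|$. Both modified assumptions thus hold, with closed-loop solutions as plans.

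On each $I$, the function $y$ is affine in $t$. The distance in $L^2(0,T)$ from $\cos^k(\cdot+\vartheta)$ to the affine functions is positive and continuous in $\vartheta$, so it has a positive minimum. As $\omega\to0$, the ratio of the extreme values of $\rho$ on $I$ tends to one. Hence there is $a>0$ such that $\int_I\eta^2\ge a\int_I\rho^{2k}$ for all late $I$. Now
\[
\ddt(s+a\ln\rho)=\eta^2-a\rho^{2k}+s^{2k}(a-2s).
\]
Therefore $s+a\ln\rho$ does not decrease over any late $I$. This contradicts $s\to0$ and $\rho\to0$.

\emph{(b)} Put $g:=e^{-1/\rho}$ and $\chi:=g\sin(\zeta_1/\rho^4)$, both extended by zero at $\zeta=0$. The plant with state $(\zeta,\eta)\in\R^3$,
\[
\dot\zeta=J\zeta+\big(\chi u+\eta^2+\tfrac18\rho\chi^2-g^3\big)\zeta,\qquad \dot\eta=-\eta+u,
\]
is of class $C^\infty$. Take $V:=\rho+\eta^2$, $c=1/2$ and the feedback $u=-\rho\chi/2$. On $\Xc$,
\begin{align*}
\dot V&=-\tfrac32u^2-\rho g^3-(2-\rho)\eta^2+2\eta u\\
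&\le-\tfrac12u^2-\rho g^3-\tfrac12\eta^2 .
\end{align*}
As $\rho g^3+\eta^2/2$ is positive definite, Assumption~\ref{as:energy} holds with $M=2$ and a suitable $\gamma$.

On a late $I$, let $\bar\rho$, $\bar g$ and $\bar\eta$ be the maxima of $\rho$, $g$ and $|u|+|\eta|$. The function $\eta$ is the sum of $u$ and a multiple of $e^{-t}$, so $\int_I\eta^2\ge a\bar\eta^2$ for some $a>0$ that depends only on $T$. Thus
\[
\int_I\omega\ge a\bar\eta^2-2T\bar\eta\bar g-2T\bar g^3 .
\]
This is nonnegative if $\bar\eta\ge K\bar g$, for a large constant $K$.

Otherwise $|u|\le K\bar g$ and $\omega=O(\bar g^2)$ on $I$. Then $\rho=\bar\rho\,(1+O(\bar g^2))$. Since $\bar g$ is smaller than every power of $\bar\rho$ as $\bar\rho\to0$,
\[
\chi=\bar g\sin\big(\bar\rho^{-3}\cos(t+\vartheta)\big)+O(\bar g^2).
\]
By van der Corput's lemma \cite[Ch.~VIII]{stein}, $\int_Ie^{i\Lambda\cos(t+\vartheta)}dt=O(\Lambda^{-1/2})$ as $\Lambda\to\infty$, uniformly over intervals of bounded length. Hence $\int_I\chi=O(\bar g\bar\rho^{3/2})$ and $\int_I\chi^2\ge T\bar g^2/3$ for late $I$. It follows that
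\[
\int_I\omega\ge\tfrac{T}{48}\bar\rho\,\bar g^2-C\bar\rho^{3/2}\bar g^2-2T\bar g^3>0 .
\]
In both cases, $\ln\rho$ does not decrease over a late $I$. This contradicts $\rho\to0$. \hfill$\square$

\end{document}
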